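# Universal State Representations and the Value of Context in Sparse-Reward Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Meta-Reinforcement Learning (meta-RL) usually assume that related tasks share a small state representation. We prove that, for policy evaluation with sparse rewards, such a representation always exists. For every Markov chain on $S$ states, discount factor and start distribution, $d$ features approximate all normalized value functions with $k$ rewarding states to mean squared error $O(k/d)$. One feature map of norm at most one, independent of the start distribution, represents them all exactly with weights of norm $O(\sqrt k\log S)$. Both bounds are optimal, and neither assumes reversibility, mixing or low rank. We use them to determine the worst-case transfer risks of conditional and unconditional meta-RL up to constants. Finally, we show that every chain has only polynomially many $\varepsilon$-distinguishable goals. This yields a context encoder with risk $\tilde O(k/n)$ from $n$ returns, plus a cluster entropy term, whatever the number of states.

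## 1 Introduction

Reinforcement learning is expensive in data. Meta-RL spreads this cost over a family of tasks, often by learning a common state representation and fitting only a linear head on each new task. In *conditional* meta-RL, formalized by Sun, Toni and Andreopoulos [2024], the representation may also depend on a context.

Consider a delivery robot that patrols several buildings. A task marks a few locations as targets or hazards, and the context names the building. Is there a small representation that serves every task in one building? How much is lost if the name of the building is withheld?

Sun et al. address the second question by comparing two upper bounds on the transfer risk. For a uniform start distribution these grow polynomially with the number of states, and neither involves the transition kernel. An answer needs lower bounds. It also needs an answer to the first question, which is usually settled by assumption.

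In this paper we answer both questions for sparse rewards, in the batch Monte Carlo setting of Sun et al. We show that every Markov chain is, up to constants, no harder to represent than a directed path (Theorem 1). The idea is to regard trajectories as voters who rank states by first visit, and to build features from a committee that no outside state can defeat. We then find the worst-case value of a context that reveals the dynamics, the start distribution, or both (Theorem 2). Lastly, we construct an encoder that infers a context from returns (Theorem 3), a direction that Sun et al. leave open.

## 2 Related work

**Meta-reinforcement learning:** Sun et al. [2024] build on the conditional meta-learning theory of Denevi et al. [2022]. Guarantees for shared representations in RL typically assume low-rank transitions [Cheng et al., 2022] or rewards [Guo and Moothedath, 2026]. In supervised learning, Kamath et al. [2020] distinguish features that may depend on the input distribution from those that may not. Gaps between linear and nonlinear estimators are classical [Donoho and Johnstone, 1998].

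**Representation learning in RL:** Bounds for successor and Laplacian features depend on the spectrum of the chain [Le Lan et al., 2022, Chandrasekar and Machado, 2026]. Dubail et al. [2025] ask why low-rank structure should arise at all. They show that the successor matrix is not approximately low-rank in their operator norm, and recover low rank after a time shift under local mixing conditions. Zheng et al. [2026] show that exact representations for all rewards need full dimension. Our results show that sparsity of the reward is enough.

First-hit features appear in the compression of reversible chains [Fornace and Lindsey, 2025], with spectral error bounds, and in transfer across terminal rewards [Esterhuysen and Jonsson, 2026]. Multiscale bases on chains go back to Coifman and Maggioni [2006]. For a directed path, Theorem 1(b) reduces to the known logarithmic factorization of the triangular matrix [Kwapień and Pełczyński, 1970]. We know of no earlier bound of this kind for general chains.

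**Committee selection:** Lemma 2 is the existence theorem for approximately stable committees of Jiang et al. [2020], based on the lotteries of Cheng et al. [2019]. We include a version of their proof.

## 3 Background

Let $\mathcal S=\{1,\dots,S\}$ and $\gamma\in(0,1)$. Let $P$ be the transition matrix of a reference policy, and put $G=(I-\gamma P)^{-1}$. Every $V\in\mathbb R^S$ is the value function of the reward $r=(I-\gamma P)V$. Write $J(V)$ for the support of $r$, and define

$$\mathcal V_k(P)=\{V\in[-1,1]^S:|J(V)|\le k\},\qquad \kappa(V)=\sum_g\min\{1,G(g,g)|r(g)|\}.$$

The soft sparsity $\kappa(V)$ is at most $|J(V)|$. We normalize values rather than rewards, so a terminal goal may pay $1$ at any horizon.

Any task with values in $[-1,1]$ that follows $P$ and has zero mean reward outside $k$ states has $V\in\mathcal V_k(P)$. At those $k$ states it may pay rewards of either sign, terminate, or change the transitions and actions arbitrarily.

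Let $X_t$ be the chain $P$, killed at each step with probability $1-\gamma$. For $L\subseteq\mathcal S$, let $T_L=\inf\{t\ge0:X_t\in L\}$, which may be infinite. Define

$$H_L(s,x)=\mathbb P_s(T_L<\infty,\ X_{T_L}=x),\qquad F_g(s)=\mathbb P_s(T_g<\infty)=G(s,g)/G(g,g).$$

The $|L|$ nonzero columns of $H_L$ are the *first-hit features* of the landmark set $L$. The function $F_g$ is the value of reaching goal $g$.

### 3.1 Within-task objective

A task has a value function $V$ and a start distribution $\nu$. We observe $n$ independent pairs $(s_i,y_i)$ with $s_i\sim\nu$, where the return $y_i$ has conditional mean $V(s_i)$ and conditional variance at most $1$. Given $\phi:\mathcal S\to\mathbb R^d$ with feature matrix $\Phi$, the learner outputs $\hat V=\Phi\hat w$, where

$$\hat w=\operatorname*{argmin}_w\ \sum_{i=1}^n(\phi(s_i)^Tw-y_i)^2+\|w\|^2. \tag{1}$$

The scale of $\phi$ is free, so (1) covers every positive regularization strength. We write $\|f\|_\nu^2=\mathbb E_\nu f^2$.

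### 3.2 Unconditional meta-RL

An *environment* draws one of $K$ clusters $z\sim p$, with reference kernel $P_z$, and then a task with $V\in\mathcal V_k(P_z)$. For simplicity, its law has finite support. It is *decoupled* if $\nu$ and $V$ are independent given $z$. This fails, for example, if episodes start near the goal. The optimal unconditional excess transfer risk is

$$\mathcal E^{\rm un}=\inf_\phi\ \mathbb E\|\hat V-V\|_\nu^2,$$

where $\phi$ may have any dimension and norm.

### 3.3 Conditional meta-RL

Each task now comes with a context $c$, and (1) uses $\phi(\cdot,c)$. The optimal risk $\mathcal E^{\rm cond}$ is the average over $c$ of $\mathcal E^{\rm un}$ for the environment conditioned on $c$.

## 4 The advantage of conditioning

We first show that a cluster always has a good representation. Proofs are in the appendices.

**Theorem 1.** (Universal representations) Let $P$ and $\gamma$ be arbitrary.

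(a) For every $\nu$ and $d\ge1$ there is a set $L$ of at most $d$ states such that, for all $V\in[-1,1]^S$,

$$\|V-H_LV\|_\nu^2\le 96\,\kappa(V)/d.$$

(b) There is a feature map with $\max_s\|\phi(s)\|\le1$ such that every $V\in[-1,1]^S$ equals $\Phi w$ for some $w$ with

$$\|w\|\le14\sqrt{\kappa(V)}\,\log_2(2S).$$

For comparison, on $\mathcal V_k(P)$ tabular features give $\|w\|\le\sqrt S$, and the successor features $(1-\gamma)G$ give $\|w\|\le2\sqrt k/(1-\gamma)$. Theorem 1 has no dependence on the horizon. Both parts are optimal up to constants (Appendix C.3).

Part (b) also gives uniform approximation. Carl and Pajor [1988] show that if $\Phi$ has $S$ rows of norm at most one, then some subspace of dimension at most $d$ lies within $\ell_\infty$ distance $O(\|w\|\sqrt{\log(2S)/d})$ of every $\Phi w$. Hence $O(k\varepsilon^{-2}\log^3(2S))$ features approximate every $V\in\mathcal V_k(P)$ to within $\varepsilon$ at every state.

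To state the transfer risk, define

$$\rho(p,t)=\sum_z\min\left\{p_z,\sqrt{p_zt/n}\right\}.$$

**Theorem 2.** (Worst-case transfer risk)

(a) Every environment has $\mathcal E^{\rm un}\le70\,\rho(p,k\log_2^2(2S))$. Every decoupled environment has $\mathcal E^{\rm un}\le22\,\rho(p,k)$.

(b) Suppose $S\ge(16knK)^4$ and $\gamma\ge1-1/S$. For every $p$, each bound in (a) is attained up to an absolute constant. The second is attained by an environment whose tasks all have the same $\nu$.

### 4.1 Conditional vs unconditional meta-RL

**Corollary 1.** Under the conditions of Theorem 2(b), the worst case of $\mathcal E^{\rm cond}$ over environments with cluster law $p$ has the following order.

| Context | Worst-case transfer risk |
|---|---|
| None | $\rho(p,k\log^2S)$ |
| Start distribution $\nu$ | $\rho(p,k)$ |
| Cluster $z$ | $\min\{1,\sqrt{k/n}\,\log S\}$ |
| Both | $\min\{1,\sqrt{k/n}\}$ |

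When no cluster is very rare, knowing the cluster divides the worst-case sample complexity by $(\sum_z\sqrt{p_z})^2$. This is the exponential of the Rényi entropy of order $1/2$. Knowing the start distribution divides it by a further $\log^2S$.

In the bounds of Sun et al., the advantage comes from variation of $\nu$ across clusters. Theorem 2 shows that the full cluster advantage already occurs with a common $\nu$. The start distribution affects the worst-case rate only when it is correlated with the value function *within* a cluster.

**Example.** With $K$ equally likely buildings, the unconditional robot needs $K$ times as many samples in the worst case. Suppose instead that $p_z\propto z^{-\alpha}$ for a fixed $\alpha\in(1,2)$, with $n\ge k$ and $K\ge(n/k)^{1/\alpha}$. Then $\rho(p,k)\asymp(k/n)^{1-1/\alpha}$, against the conditional rate $(k/n)^{1/2}$. Here context improves the exponent of the learning curve.

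## 5 Conditional meta-RL algorithms

In a decoupled environment, the landmarks can be read directly from training tasks.

**Proposition 1.** Let $V_0,\dots,V_m$ be i.i.d. from any law on $\mathcal V_k(P)$, and let $L=J(V_1)\cup\dots\cup J(V_m)$. At every state $s$,

$$\mathbb E\,(V_0(s)-H_LV_0(s))^2\le4/(m+1).$$

> **Algorithm 1: Meta Training.** For each cluster $z$, sample $\lfloor\sqrt{n/k}\rfloor$ tasks and let $L_z$ be the union of their sets $J(V)$. Compute $\phi(s,z)=(H_{L_z}(s,x))_{x\in L_z}$ from the known kernel $P_z$ by solving a linear system.
>
> **Algorithm 2: Meta Test.** Observe $z$ and $n$ returns, and solve (1) with $\phi(\cdot,z)$.

By the proof of Theorem 2(a), this procedure has expected risk at most $22\sqrt{k/n}$. No fixed representation improves on that order in the worst case. An encoder that chooses the context after seeing the returns can do better, because there are few distinguishable goals.

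**Theorem 3.** (Few contexts suffice) For all $P,\gamma,\nu$ and $\varepsilon\in(0,1]$, the class $\mathcal V_1(P)=\{\theta F_g:|\theta|\le1,\ g\in\mathcal S\}$ has an $\varepsilon$-cover in $\|\cdot\|_\nu$ of size at most $(11/\varepsilon)^3$. The exponent $3$ is optimal.

Call a task *additive* if $V$ is a sum of $k$ members of $\mathcal V_1(P)$. This holds whenever $V\in\mathcal V_k(P)$ has $r\ge0$, since $V=\sum_gr(g)G(g,g)F_g$ and $r(g)G(g,g)\le V(g)\le1$. Within a cluster, $\lceil3k\log_2(11k/\varepsilon)\rceil$ bits of context therefore determine an additive task's value function to accuracy $\varepsilon$.

**Corollary 2.** (Context encoder) Suppose the tasks are additive, $|y_i|\le2$, and $\nu$ is determined by the cluster. There is an estimator that does not observe $z$ and has transfer risk

$$O\!\left(\frac{k\log(2kn)+\sum_zp_z\log(1/p_z)}{n}\right).$$

The hard decoupled environment in Theorem 2(b) meets these assumptions. In that environment, every fixed representation has risk $\Omega(\rho(p,k))$, while the encoder has nearly parametric risk.

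## 6 Conclusions

Sparse-reward tasks with common dynamics share a small linear representation on every Markov chain. This fact, together with matching lower bounds, determines the worst-case advantage of conditional meta-RL.

Our results concern policy evaluation, with each task departing from its reference kernel at no more than $k$ states. Some restriction on control is necessary. If each start state has actions leading to an arbitrary set of terminal goals, the optimal values form an arbitrary matrix with entries in $\{0,\gamma\}$. We also leave open whether Corollary 2 extends to non-additive tasks.

## A Risk of the within-task algorithm

We use a standard leave-one-out argument; compare Mourtada and Rosasco [2022].

**Proposition 2.** If $\phi:\mathcal S\to\mathbb R^d$ satisfies $\max_s\|\phi(s)\|^2\le R\le1$, then for every $w$,

$$\mathbb E\|\hat V-V\|_\nu^2\le4\|V-\Phi w\|_\nu^2+4\|w\|^2/n+\min\{R,2d/n\}.$$

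*Proof.* Let $s_0\sim\nu$ be the test state. Put $\phi_i=\phi(s_i)$, $B=I+\sum_{i=1}^n\phi_i\phi_i^T$ and $a=\phi_0^TB^{-1}\phi_0\le R$.

Given the states, the variance of $\hat V(s_0)$ is at most $\sum_{i\ge1}(\phi_0^TB^{-1}\phi_i)^2\le a$. The $n+1$ numbers $\phi_i^T(B+\phi_0\phi_0^T)^{-1}\phi_i$ are exchangeable and sum to at most $d$. The one with $i=0$ equals $a/(1+a)\ge a/2$. Hence $\mathbb Ea\le2d/n$.

Let $w^-$ and $w^+$ be the ridge fits to noiseless labels at $s_1,\dots,s_n$ and at $s_0,\dots,s_n$. By Sherman–Morrison, the bias is

$$V(s_0)-\phi_0^Tw^-=(1+a)(V(s_0)-\phi_0^Tw^+).$$

By exchangeability, its mean square is at most $\frac4{n+1}\mathbb E\sum_{i=0}^n(V(s_i)-\phi_i^Tw^+)^2$. Bounding this sum by the ridge objective at $w$ finishes the proof. □

## B Universal representations and upper bounds

**Lemma 1.** Let $V\in[-1,1]^S$ and $a_g=\min\{1,G(g,g)|r(g)|\}$. For every $L$ and $s$,

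$$(V-H_LV)(s)^2\le4\min\Big\{\mathbb P_s(T_{J(V)}<T_L),\ \sum_ga_g\,\mathbb P_s(T_g<T_L)\Big\}.$$

*Proof.* Set all functions to zero after killing and at time $\infty$. For any set $J$, let $\tau=T_{J\cup L}$. The strong Markov property gives

$$V(s)=\mathbb E_s\sum_{t<\tau}r(X_t)+\mathbb E_sV(X_\tau),\qquad H_LV(s)=\mathbb E_sV(X_{T_L}).$$

We have $\tau=T_L$ unless $T_J<T_L$. The expected number of visits to $g$ before $\tau$ is zero for $g\in J$, and otherwise at most $\mathbb P_s(T_g<T_L)G(g,g)$. Therefore

$$|V-H_LV|(s)\le2\,\mathbb P_s(T_J<T_L)+\sum_{g\notin J}\mathbb P_s(T_g<T_L)G(g,g)|r(g)|.$$

Take $J=J(V)$ or $J=\{g:a_g=1\}$, and multiply by the bound $|V-H_LV|\le2$. □

*Proof of Proposition 1.* On a fixed trajectory, at most one of $T_{J(V_0)},\dots,T_{J(V_m)}$ is strictly smaller than all the others. By exchangeability, it is the first with probability at most $1/(m+1)$. Apply Lemma 1. □

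**Lemma 2.** (After Jiang et al. [2020]) Let $\mu$ be a finite measure on trajectories, with mass $|\mu|$. For every real $d>0$ there is a set $L$ with $|L|\le d$ and $\mu(T_g<T_L)\le24|\mu|/d$ for all $g$.

*Proof.* Start with $\mu_0=\mu$, and put $d_i=\lfloor\frac d3(\frac23)^i\rfloor$. In round $i$, consider the finite game in which one player picks $g$, the other picks $L$ with $|L|\le d_i$, and the payoff is $\mu_i(T_g<T_L)$.

Against any law of $g$, form $L$ from $d_i$ independent draws of that law. By exchangeability, the payoff is at most $|\mu_i|/(d_i+1)$. The minimax theorem gives one law $\Delta_i$ of $L$ that achieves this bound against every $g$.

For each trajectory, let $t_i$ be the least median of $T_L$ under $\Delta_i$. Since $\Delta_i(T_L\ge t_i)\ge\frac12$,

$$\mu_i(T_g<t_i)\le2|\mu_i|/(d_i+1)\quad\text{for all }g.$$

Since $\Delta_i(T_L\le t_i)\ge\frac12$, some $L_i$ in the support of $\Delta_i$ has $\mu_i(T_{L_i}\le t_i)\ge|\mu_i|/2$. Remove these trajectories to obtain $\mu_{i+1}$. The process stops once $d_i=0$, since then $t_i=\infty$.

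Let $L=\bigcup_iL_i$, so $|L|\le\sum_id_i\le d$. A trajectory removed in round $i$ has $T_L\le t_i$. Thus

$$\mu(T_g<T_L)\le\sum_{i\ge0}2\cdot2^{-i}|\mu|\cdot\frac3d\Big(\frac32\Big)^i=\frac{24|\mu|}d.\qquad\square$$

*Proof of Theorem 1.* For (a), apply Lemma 2 to $\mu=\mathbb P_\nu$ and use Lemma 1.

For (b), let $L_0=\mathcal S$. Given $L_j\neq\emptyset$, apply Lemma 2 with $\mu=\sum_{x\in L_j}\mathbb P_x$ and $d=|L_j|/2$. This gives a set $L_{j+1}$ of at most half the size, not necessarily contained in $L_j$. By Lemma 1,

$$\sum_{x\in L_j}(V-H_{L_{j+1}}V)(x)^2\le192\,\kappa(V)\quad\text{for all }V\in[-1,1]^S. \tag{2}$$

We reach $L_\ell=\emptyset$ for some $\ell\le\log_2(2S)$. The matrix $A_j=H_{L_0}\cdots H_{L_j}$ is substochastic, and its columns outside $L_j$ vanish. Since $A_0=I$ and $A_\ell=0$, telescoping gives

$$V=\sum_{j<\ell}A_j(V-H_{L_{j+1}}V).$$

Index coordinates by pairs $(j,x)$ with $j<\ell$ and $x\in L_j$, and set

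$$\phi(s)_{j,x}=\ell^{-1/2}A_j(s,x),\qquad w_{j,x}=\ell^{1/2}(V-H_{L_{j+1}}V)(x).$$

Then $V=\Phi w$ and $\|\phi(s)\|\le1$. By (2), $\|w\|^2\le192\,\ell^2\kappa(V)$. □

*Proof of Theorem 2(a).* Let $t=196k\log_2^2(2S)$, and let $\phi_z$ be given by Theorem 1(b) for $P_z$. Concatenate the maps $(p_zt/n)^{1/4}\phi_z$ over clusters with $p_z\ge t/n$. The result has squared norm at most $\rho(p,t)\le1$.

A task in such a cluster is represented exactly with $\|w\|^2\le\sqrt{nt/p_z}$. For the other clusters use $w=0$. Proposition 2 bounds the transfer risk by $5\rho(p,t)\le70\rho(p,k\log_2^2(2S))$.

In a decoupled environment, form $L_z$ from $m_z=\lfloor\sqrt{p_zn/k}\rfloor$ independent tasks of cluster $z$. Concatenate the first-hit features, scaling block $z$ by $\sqrt{p_z}$. The norm is at most $1$ and the dimension is at most $k\sum_zm_z$.

For a task in cluster $z$, use the weights $V|_{L_z}/\sqrt{p_z}$ in block $z$. As $\nu$ is independent of $(V,L_z)$ given $z$, Propositions 1 and 2 bound the expected risk by

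$$\sum_z\Big(\frac{16p_z}{m_z+1}+\frac{6km_z}n\Big)\le22\rho(p,k).$$

Here we used $m_z=0$ when $p_z<k/n$. Some realization of the landmarks does at least as well. □

## C Lower bounds

Let $q$ be the largest power of two with $2q^2\le S$. Then $q>\sqrt{S/8}\ge64(knK)^2$. We use a set $\Omega=\mathbb F_q^2$ of start states, $q$ inner states, and an absorbing sink. All transitions not specified below lead to the sink.

Let $u$ be uniform on $\Omega$. For distinct $\alpha_z\in\mathbb F_q$, the maps $h_z(a,b)=a+\alpha_zb$ are uniform and pairwise independent under $u$. We identify their values with the inner states $1,\dots,q$.

A *noisy* task pays a fair $\pm1$ reward on leaving a start state. This can be realized by two equally likely actions, and it does not change $V$. Throughout, $\phi$ is an arbitrary feature map.

### C.1 A common start distribution

Let $D_z$ be the least power of two with $D_z\ge\max\{2k,\sqrt{p_zkn}\}$, so $D_z\le q$. Under $P_z$, a start state $s$ moves to the inner state $1+(h_z(s)\bmod D_z)$. A task gives independent fair $\pm1$ rewards to a uniformly random $k$-subset of these $D_z$ states. Every task is noisy and has $\nu=u$.

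On $L_2(u)$, the second-moment operator of $V$ is $\sum_z\lambda_z\Pi_z$. Here $\lambda_z=\gamma^2p_zk/D_z^2\le1/n$, and $\Pi_z$ projects onto functions of $h_z\bmod D_z$. By pairwise independence, the mean-zero parts of these ranges are orthogonal. Each cluster therefore contributes the eigenvalue $\lambda_z$ with multiplicity $D_z-1$.

The estimator is linear in the returns, and the sampled states are independent of $V$ and the noise. Its risk is thus unchanged if $V$ and the noise are replaced by independent centered Gaussians with the same second moments. It is then at least the Gaussian Bayes risk.

Let $\Gamma$ be the diagonal matrix of nonzero eigenvalues, and $e(s)$ the vector of orthonormal eigenfunctions. As in Opper and Vivarelli [1998], Jensen's inequality bounds the Bayes risk by

$$\mathbb E\operatorname{Tr}\Big(\Gamma^{-1}+\sum_ie(s_i)e(s_i)^T\Big)^{-1}\ge\operatorname{Tr}(\Gamma^{-1}+nI)^{-1}\ge\sum_z\frac{D_z\lambda_z}4\ge\frac{\gamma^2}{16}\rho(p,k).$$

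### C.2 Start distributions that depend on the goals

Let $D$ be the largest power of two with $D\le\sqrt q$. Split the inner states into $N=q/(4D)\ge2kn$ consecutive directed paths, each with $4D$ states and transitions $x\to x+1$. Under $P_z$, a start state $s$ moves to $h_z(s)$.

For $-D<j\le D$, let $b_j=1/(\frac12-j)$, and put $\Lambda=\sum_{j\le0}b_j\ge\ln(2D+1)$. Then $\sum_jb_j=0$ and $\sum_j|b_j|=2\Lambda$. The Fourier transform of $b$ has modulus

$$4\Big|\sum_{i=0}^{D-1}\frac{\sin((2i+1)\theta/2)}{2i+1}\Big|.$$

Partial Fourier sums of the square wave are uniformly bounded, so convolution with $b$ has $\ell_2$ operator norm at most an absolute constant $C_0$. Set

$$t=k\Lambda^2,\qquad\rho=\rho(p,t),\qquad\beta_z=\tfrac12\min\{1,\sqrt{t/(np_z)}\}.$$

Then $\sum_zp_z\beta_z=\rho/2$, $k/N\le\beta_z$ and $n^{-1/2}\le\rho\le1$. Since $\Lambda\ge\frac14\ln(S/8)$, it suffices to prove that the risk is $\Omega(\rho)$.

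The environment draws $z\sim p$ and then, with equal probability, one of two kinds of task.

- **Goal tasks** are noiseless. Choose $k$ distinct paths uniformly. In each, choose a goal $g_i$ uniformly from positions $D+1,\dots,3D$, with an independent fair reward $\xi_i=\pm1$. Define a law $\omega$ on $\Omega$ by drawing $i$ uniformly, $j$ with probability $|b_j|/(2\Lambda)$, and $s$ uniformly from $h_z^{-1}(g_i+j)$. Set $\nu=(1-\beta_z)u+\beta_z\omega$.
- **Null tasks** are noisy and have $V=0$. Their start distribution is $\frac1M\sum_{a=1}^M\delta_{x_a}$, where $M=\lceil n\rho\rceil$ and the $x_a$ are i.i.d. from $u$.

Define

$$\Sigma=\mathbb E_u\phi\phi^T,\quad\psi=(\Sigma+I/n)^{-1/2}\phi,\quad m=\frac{n\rho}{640C_0^2},\quad A=\{s\in\Omega:\|\psi(s)\|^2\le m\}.$$

We show that $\phi$ either overfits the null tasks or underfits the goal tasks.

**Case 1: $u(A)<15/16$.** By symmetry, the risk on null tasks is $\mathbb E\hat V(x_1)^2$. Let $n_1\sim\mathrm{Bin}(n,1/M)$ count the samples drawn from index $1$. Put $f=\phi(x_1)$ and $B=I+\sum_i\phi(s_i)\phi(s_i)^T$. The noise in these $n_1$ samples contributes variance $n_1(f^TB^{-1}f)^2$.

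We have $\mathbb E[B\mid x_1,n_1]\preceq I+n\Sigma+n_1ff^T$. If $x_1\notin A$, then $f^T(I+n\Sigma)^{-1}f>m/n$. Convexity of the inverse and Sherman–Morrison then give

$$\mathbb E[f^TB^{-1}f\mid x_1,n_1]\ge(n/m+n_1)^{-1}.$$

For any function $\chi$, we have $\mathbb E[n_1\chi(n_1)]=\frac nM\mathbb E\chi(1+n_1')$ with $n_1'\sim\mathrm{Bin}(n-1,1/M)$. Two applications of Jensen's inequality now show that the risk is at least

$$\frac1{16}\,\mathbb E\frac{n_1}{(n/m+n_1)^2}\ge\frac1{16}\cdot\frac{n/M}{(n/m+1+n/M)^2}\ge\frac{\rho}{32(640C_0^2+2)^2}.$$

The last step uses $1/(2\rho)\le n/M\le1/\rho$.

**Case 2: $u(A)\ge15/16$.** Put

$$\psi_z(x)=\mathbb E_u[\psi1_A\mid h_z=x]-\mathbb E_u[\psi1_A],\qquad m_z=\frac1q\sum_x\|\psi_z(x)\|^2.$$

Pairwise independence and Bessel's inequality give $\sum_zm_z\le\mathbb E_u\|\psi1_A\|^2\le m$.

Let $R_z$ be the risk on goal tasks of cluster $z$. Call $z$ *fitted* if $R_z\le\beta_z/256$. We show that a fitted cluster needs a large $m_z$.

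Define $\sigma(s)=\xi_i\operatorname{sign}(b_j)$ on $h_z^{-1}(g_i+j)$. On this set, $\sigma V\ge\gamma^D\ge\frac12$ if $j\le0$, and $V=0$ if $j>0$. Thus $\int\sigma V\,d\omega\ge\frac14$.

Each $g_i$ is uniform over $q/2$ states, so $\mathbb E\omega\le2u$ and $\mathbb E\,\omega(\Omega\setminus A)\le\frac18$. For a fitted cluster it follows that

$$\mathbb E\int_A\sigma\hat V\,d\omega\ge\frac14-\frac18-\sqrt{R_z/\beta_z}\ge\frac1{16}. \tag{3}$$

Since $\sum_jb_j=0$, the integral in (3) equals $\langle v,\zeta\rangle$, where

$$v=(\Sigma+I/n)^{1/2}\hat w,\qquad\zeta=\frac1{2k\Lambda}\sum_i\xi_i\sum_jb_j\psi_z(g_i+j).$$

We bound both vectors. First, $\|V\|_u^2\le k/N\le\beta_z$, so $\|V\|_\nu^2\le2\beta_z$. Comparing with $w=0$ in (1) gives $\mathbb E\|\hat w\|^2\le2n\beta_z$. Also $\mathbb E\|\hat V-V\|_u^2\le2R_z$. Hence

$$\mathbb E\|v\|^2=\mathbb E\|\hat V\|_u^2+\mathbb E\|\hat w\|^2/n\le4R_z+4\beta_z\le5\beta_z.$$

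Second, independence of the signs and the convolution bound give

$$\mathbb E\|\zeta\|^2\le\frac1{4k\Lambda^2}\cdot\frac2q\cdot C_0^2\sum_x\|\psi_z(x)\|^2=\frac{C_0^2m_z}{2t}.$$

Apply Cauchy–Schwarz in (3) and use $\beta_z^2\le t/(4np_z)$:

$$m_z\ge\frac t{640C_0^2\beta_z}\ge\frac{np_z\beta_z}{160C_0^2}.$$

Since $\sum_zm_z\le m$, the fitted clusters contribute at most $\rho/4$ to $\sum_zp_z\beta_z=\rho/2$. The other clusters therefore give $\sum_zp_zR_z\ge\rho/1024$. This completes the proof of Theorem 2(b). □

### C.3 Consequences

*Proof of Corollary 1.* Apply Theorem 2(a) conditionally on the context. Conditioning on $\nu$ makes an environment decoupled, and $\rho$ is concave in $p$. This gives all four upper bounds.

The environments of C.2 and C.1 give the first two lower bounds, since $\nu$ is constant in C.1. For the last two, give every cluster a copy of the corresponding one-cluster environment. □

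*Optimality of Theorem 1.* For (a), take $P=I$ and $\nu$ uniform on $2d$ states, where $k\le2d\le S$. Let $V$ have random signs on a random $k$-subset of these states and vanish elsewhere. It is isotropic, with $\|V\|_\nu^2=k/(2d)$. Every $d$-dimensional subspace therefore has expected squared error at least $k/(4d)$.

For (b), let $S$ be large, $k\le S^{1/9}$ and $n=\lceil k\log_2^2(2S)\rceil$. Take the kernel of C.2 with $K=1$. If features of norm at most one represent $\mathcal V_k(P)$ with weights of norm at most $W$, the proof of Theorem 2(a) gives risk at most $5W/\sqrt n$. The lower bound then forces $W=\Omega(\sqrt k\log S)$. □

## D The context encoder

*Proof of Theorem 3.* Norms and inner products are those of $L_2(\nu)$. Let $h(g)=\mathbb E_\nu F_g$, so $\|F_g\|^2\le h(g)$. The zero function covers all $\theta F_g$ with $h(g)\le\varepsilon^2$.

Fix $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta>\varepsilon^2$, and consider the goals with $\eta/2<h(g)\le\eta$. Their Martin kernels $M_g=F_g/h(g)$ (see Benjamini et al. [1995]) satisfy

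$$\mathbb E_\nu M_g=1,\qquad0\le M_g\le2/\eta,\qquad\|M_g\|^2\le2/\eta.$$

Let $L$ be a maximal set of these goals whose kernels are pairwise at distance at least $\delta=\varepsilon/(2\eta)$. We bound $|L|$ by showing that the kernels have small quadratic variation along trajectories.

For $x,y\in L$, let $o(y)=\mathbb E_\nu G(\cdot,y)$, so that $G(\cdot,y)=o(y)M_y$. Let $Q(x,y)$ be the probability that, from $x$, the first visit to $L$ at a positive time is at $y$. Put $f(x,y)=o(x)Q(x,y)$. Splitting visits to $y$ according to the previous visit to $L$ gives

$$o(y)M_y=H_L(\cdot,y)+\sum_xf(x,y)M_x. \tag{4}$$

Clearly $\sum_yf(x,y)\le o(x)$. Taking the mean of (4) gives $\sum_xf(x,y)\le o(y)$. Consequently,

$$\begin{aligned}\sum_{x,y}f(x,y)\|M_x-M_y\|^2&\le2\sum_y\Big\langle o(y)M_y-\sum_xf(x,y)M_x,\ M_y\Big\rangle\\&=2\sum_y\langle H_L(\cdot,y),M_y\rangle\le\frac4\eta.\end{aligned}$$

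The number $f(x,y)$ is the expected number of transitions from $x$ to $y$ of the chain watched on $L$. A trajectory that visits $j$ distinct points of $L$ makes at least $j-1$ transitions between distinct points. Thus

$$\sum_{x\ne y}f(x,y)\ge\sum_yh(y)-1\ge|L|\eta/2-1.$$

Combining the two displays gives $\delta^2(|L|\eta/2-1)\le4/\eta$. Hence $|L|\le2/\eta+32/\varepsilon^2\le34/\varepsilon^2$.

Now write $\theta F_g=aM_g$ with $|a|\le\eta$. Replacing $M_g$ by its nearest kernel in $L$ costs at most $\eta\delta=\varepsilon/2$. Rounding $a$ toward zero to a multiple of $\varepsilon\sqrt\eta/4$ costs at most another $\varepsilon/2$, and leaves at most $9\sqrt\eta/\varepsilon$ values of $a$. The cover therefore has size at most

$$1+306\,\varepsilon^{-3}\sum_\eta\sqrt\eta\le(11/\varepsilon)^3.$$

For optimality, take a directed path with uniform $\nu$, and let $\gamma\to1$ and then $S\to\infty$. The functions tend to $\theta1_{[0,x]}$ in $L_2[0,1]$. For parameters in $[\frac12,1]$, their squared distances are at least $\frac12(\theta-\theta')^2+\frac14|x-x'|$. This gives packings of size $\Omega(\varepsilon^{-3})$. □

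*Proof of Corollary 2.* We use the penalized selection of Barron [1991]. By Theorem 3, the additive tasks of cluster $z$ have an $n^{-1/2}$-cover $\mathcal N_z$ of size at most $(11k\sqrt n)^{3k}$. Clip its members to $[-1,1]$, and treat the covers as disjoint.

For $f\in\mathcal N_z$, put $\mathrm{len}(f)=\ln(|\mathcal N_z|/p_z)$, so that $\sum_fe^{-\mathrm{len}(f)}=1$. The encoder returns the $\hat f$ that minimizes

$$\sum_i(f(s_i)-y_i)^2+72\,\mathrm{len}(f).$$

Fix the task. Let $e_f=\|f-V\|_\nu^2$ and $U_{f,i}=(f(s_i)-y_i)^2-(V(s_i)-y_i)^2$. Then $|U_{f,i}|\le12$, $\mathbb EU_{f,i}=e_f$ and $\mathbb EU_{f,i}^2\le36e_f$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{-U_{f,i}/72}\le e^{-e_f/144}$. Therefore

$$\mathbb E\sum_f\exp\Big(\frac{ne_f}{144}-\frac1{72}\sum_iU_{f,i}-\mathrm{len}(f)\Big)\le1.$$

Keep only the term $\hat f$, apply Jensen's inequality, and use the minimality of $\hat f$. This gives

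$$\mathbb Ee_{\hat f}\le\min_f\{2e_f+144\,\mathrm{len}(f)/n\}.$$

Choose $f\in\mathcal N_z$ with $e_f\le1/n$, and average over the task. □
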